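# Limits of Dynamic Classification for Gaussian Locally Stationary Wavelet Processes and an Extremal Property of Daubechies Filters

Claude

*Autonomous unpublished manuscript*

## Highlights

- The best possible error at a class transition is found exactly for two Gaussian classes which differ only in the sign of the coherence at one scale.
- If another scale carries power, this error remains positive even when the coherence is perfect.
- Daubechies filters have the smallest Mahler measure among real orthonormal wavelet filters of the same length.
- When each channel is white noise, we obtain the sharp error floor for these classes over all generating filters of a given length.

## Abstract

Park, Eckley and Ombao classify a multivariate locally stationary wavelet signal at each time point using Fisher-z transformed coherences. Under a Gaussian approximation to the estimated coherences, they show that the error vanishes as the transformed coherences of the classes move apart. We determine what is possible for the process itself. Consider a bivariate Gaussian signal with one transition between two classes which differ only in having coherence $\rho$ or $-\rho$ at one scale. Suppose the other scales are incoherent and not all empty. We prove that every classifier has error at least $(2/\pi)\arctan e^{-\zeta}$ at the transition, where $\zeta$ is the frequency average of the Fisher-z transformed Fourier coherence. The bound is attained as the record grows on both sides. When each channel is white noise, we minimise this error over the coherence, the scale and all real orthonormal generating filters of length $2N$. For every $N$ the minimum is attained only by the Daubechies filters. It equals $1/4$ for $N=1$ and is asymptotic to $(2/\pi)2^{-N/2}(4\pi N)^{-1/8}$. The proof also shows that Daubechies filters minimise the Mahler measure.

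**Keywords:** Wavelets; Local stationarity; Coherence; Bayes error; Daubechies filters; Mahler measure.

## 1 Introduction

This paper concerns the accuracy with which a multivariate signal can be classified when its class changes over time. Spectral methods which give one label to a whole signal are well developed, both for stationary series [8] and for the locally stationary wavelet (LSW) model of [11], see [6, 9]. Park, Eckley and Ombao [14] used the multivariate LSW model of [13] to give a label to every time point, and an online version appears in [19]. Their classifier is built from Fisher-z transformed wavelet coherences.

The simulations in [14] show that uncertainty is concentrated around the class transitions. One might hope to remove it by making the classes more distinct. Indeed, Proposition 2 of [14] states that, for a fixed signal length, the error tends to zero as the distance between the transformed coherences diverges. Its proof takes the estimated coherences, after transformation, to be Gaussian and correctly centred, with a covariance which does not depend on that distance.

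A simple example shows that this conclusion does not carry over to the process. Take two channels, each of which is Gaussian white noise, generated with the Haar wavelet. Let the finest scale have coherence $+1$ in one class and $-1$ in the other, and let the remaining scales be incoherent. On the Fisher-z scale these classes are infinitely far apart. Suppose the class switches once, and that we are told both spectra and every label except the one at the switch. We shall see that any rule gets this label wrong at least one time in four, however long the record. By contrast, for independent observations with correlation $\pm1$ no errors need be made. The difference arises because wavelet scales overlap in frequency.

It is natural to ask how much a better wavelet could help, particularly as wavelet choice heads the list of open questions in [14]. Existing lower bounds do not answer this. The change point localisation bounds of [16, 17] are for independent observations, and [1] treats the detection of breaks in a Fourier spectrum. We know of no earlier calculation of the optimal error at an LSW class transition, or of the wavelet which minimises it.

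We solve both problems for a family of Gaussian models containing the example above. The error is computed by adapting a classical argument from decision-feedback equalisation [2, 15]. Minimising it over the generating wavelet leads to an extremal problem for polynomials, whose solution for every filter length is our main result.

Section 2 describes the model. Section 3 states the results and Section 4 gives numerical examples. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The Multivariate Locally Stationary Wavelet Model

For a $2\pi$-periodic function $F$ write
$$\langle F\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\,d\omega,\qquad M(F)=\exp\langle\log|F|\rangle .$$
The *Mahler measure* $M$ is multiplicative, and is positive for every non-zero trigonometric polynomial.

A *filter of length $2N$* is a function $H(\omega)=\sum_{n=0}^{2N-1}h_ne^{-in\omega}$ with real coefficients such that
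$$H(0)=\sqrt2,\qquad |H(\omega)|^2+|H(\omega+\pi)|^2=2. \tag{1}$$
Zero coefficients are allowed, so shorter filters are included. The Daubechies filters $H_N$ are those for which [3]
$$|H_N(\omega)|^2=1+q_N(\cos\omega),\qquad q_N(x)=c_N\int_0^x(1-t^2)^{N-1}dt,\qquad c_N=\prod_{i=1}^{N-1}\frac{2i+1}{2i}. \tag{2}$$
The constant $c_N$ makes $q_N(1)=1$. Both the extremal phase and the least asymmetric filters satisfy (2).

A filter generates finitely supported discrete wavelets $\psi_j$, $j\ge1$, as in [11]. Put $w_j=2^{-j}|\widehat\psi_j|^2$ and $v_j(\omega)=\prod_{i=0}^{j-1}\{|H(2^i\omega)|^2/2\}$, with $v_0=1$. Then $w_1(\omega)=|H(\omega+\pi)|^2/2$ and, for periodic $F\ge0$,
$$w_j(\omega)=v_{j-1}(\omega)\,w_1(2^{j-1}\omega)=v_{j-1}(\omega)-v_j(\omega),\qquad \langle v_j(\omega)F(2^j\omega)\rangle=2^{-j}\langle F\rangle . \tag{3}$$
The last identity follows by induction, averaging over $\omega$ and $\omega+\pi$ and using (1). Hence $0\le v_j,w_j\le1$, $\langle w_j\rangle=2^{-j}$ and $\sum_jw_j=1$ almost everywhere.

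We use the class-switching representation of [14] with Gaussian innovations,
$$\mathbf X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}\mathbf V_j^{(C(k))}\psi_{j,t-k}\,\mathbf z_{jk}. \tag{4}$$
Here $C(k)\in\{1,2\}$ is the class at location $k$, and the $\mathbf z_{jk}$ are independent standard normal vectors of dimension $P$. Class $c$ has wavelet spectral matrices $\mathbf S_j^{(c)}=\mathbf V_j^{(c)}\mathbf V_j^{(c)\top}$, whose traces we assume to be summable. Its Fourier spectral density is $\mathbf f_c=\sum_j\mathbf S_j^{(c)}|\widehat\psi_j|^2$, normalised so that standard white noise has density $\mathbf I$.

## 3 Limits of Dynamic Classification

We consider a single transition. Let $C_\tau(k)=1$ for $k\le\tau$ and $C_\tau(k)=2$ for $k>\tau$, and write $\Pr_\tau$ for the corresponding law. A *classifier* $\widehat C$ is any possibly randomised function of $\mathbf X_1,\dots,\mathbf X_T$. It may depend on the true filter and spectra. Our lower bounds therefore cover any analysing wavelet, any smoother and any amount of independent training data.

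The class functions $C_k$ and $C_{k-1}$ differ only at $k$. We define the *transition error* by
$$e_T(k)=\inf_{\widehat C}\ \tfrac12\left[\Pr\nolimits_k\{\widehat C(k)=2\}+\Pr\nolimits_{k-1}\{\widehat C(k)=1\}\right].$$

### 3.1 The Error at a Class Transition

In the *opposite-coherence model* we have $P=2$ and, for one scale $j$ and some $0<\rho\le1$,
$$\mathbf S_j^{(1)}=s_j\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad \mathbf S_j^{(2)}=s_j\begin{bmatrix}1&-\rho\\ -\rho&1\end{bmatrix},\qquad \mathbf S_l^{(1)}=\mathbf S_l^{(2)}=s_l\mathbf I\quad(l\ne j).$$
The $s_l\ge0$ are summable, with $s_j>0$ and $s_l>0$ for at least one $l\ne j$. Each channel has spectral density $f=\sum_ls_l|\widehat\psi_l|^2$ in both classes. The Fourier coherence is $\pm r$, where $r=\rho s_j|\widehat\psi_j|^2/f$. Define
$$\zeta=\langle\tanh^{-1}r\rangle,\qquad \varepsilon(\zeta)=\frac2\pi\arctan e^{-\zeta}. \tag{5}$$
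Since $s_l|\widehat\psi_l|^2\le f(1-r)\le f(1+r)\le2f$ for $l\neq j$, the quantity $\zeta$ is finite even when $\rho=1$.

**Proposition 1** *In the opposite-coherence model, $e_T(k)\ge\varepsilon(\zeta)$ for all $T$ and $k$. Moreover $e_T(k)\to\varepsilon(\zeta)$ as $\min(k,T-k)\to\infty$.*

**Proof:** See the Appendix.

The number $\varepsilon(\zeta)$ is also the error in deciding from one bivariate normal observation whether its correlation is $\tanh\zeta$ or $-\tanh\zeta$. So the Fisher-z scale is the right one, but the relevant distance between the classes is $2\zeta$ and not $2\tanh^{-1}\rho$. As $\rho\to1$ the second diverges while the first stays bounded.

### 3.2 Selection of the Wavelet

The *white* case of the model is $s_l=2^{-l}$ for all $l$. Each channel is then standard white noise whatever the filter, so different filters can be compared on equal terms. In this case $r=\rho w_j$. Let $\zeta_N$ denote the value of $\langle\tanh^{-1}w_1\rangle$ for $H_N$.

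**Proposition 2** *For every $N\ge1$ and every filter $H$ of length $2N$,*
$$M(H)\ge M(H_N)\qquad\text{and}\qquad\langle\tanh^{-1}w_1\rangle\le\zeta_N .$$
*In each inequality, equality holds if and only if $|H|=|H_N|$.*

**Proof:** See the Appendix.

Only one vanishing moment is required of the competing filters. Such optimality is not automatic: for Sobolev regularity, Daubechies filters can be improved by moving zeros along the unit circle [12]. Mahler's general coefficient inequality [10] gives a lower bound on $M(H)$ of order $4^{-N}$. The next result shows that the true order is $2^{-N/2}N^{-1/8}$.

**Proposition 3** *In the white opposite-coherence model, for every filter of length $2N$, every scale $j$ and every $0<\rho\le1$,*
$$\zeta\le2^{-j}\min\{\tanh^{-1}\rho,\ 2\zeta_N\}. \tag{6}$$
*Consequently $e_T(k)\ge\varepsilon_N:=\varepsilon(\zeta_N)$ for all $T$ and $k$. The limiting transition error equals $\varepsilon_N$ if and only if $j=1$, $\rho=1$ and $|H|=|H_N|$. Furthermore*
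$$9^{-1/4}M(H_N)\le e^{-\zeta_N}\le8^{-1/4}M(H_N), \tag{7}$$
$$\varepsilon_1=\frac14,\qquad\varepsilon_N\sim\frac2\pi\,2^{-N/2}(4\pi N)^{-1/8}\quad\text{as }N\to\infty. \tag{8}$$

**Proof:** See the Appendix.

Inequality (6) discounts the transformed coherence by $2^{-j}$ and caps it at $2\zeta_N\sim N\log2$.

### 3.3 The Number of Misclassified Time Points

We now consider all time points together. The minimax number of errors is
$$R_T=\inf_{\widehat C}\ \max_{T/4\le\tau\le3T/4}E_\tau\,\#\{1\le k\le T:\widehat C(k)\ne C_\tau(k)\}.$$
The first part of the next result allows any dimension, and classes which differ at any number of scales.

**Proposition 4** *(a) Consider two distinct classes in model (4). Suppose that $\mathbf 0\preceq\mathbf S_l^{(0)}\preceq\mathbf S_l^{(c)}$ for all $l$ and $c=1,2$, with at least one $\mathbf S_l^{(0)}$ positive definite. Put $\mathbf f_0=\sum_l\mathbf S_l^{(0)}|\widehat\psi_l|^2$ and*
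$$\kappa=\max_{c=1,2}\ \tfrac12\langle\log\det\mathbf f_c-\log\det\mathbf f_0\rangle<\infty .$$
*Then for every classifier, all $T$ and $k$, and every integer $i\ge0$,*
$$\tfrac12\left[\Pr\nolimits_{k+i}\{\widehat C(k)=2\}+\Pr\nolimits_{k-1-i}\{\widehat C(k)=1\}\right]\ge\tfrac12e^{-(2i+1)\kappa}. \tag{9}$$
*Moreover $\liminf_{T}R_T\ge1/(2\sinh\kappa)$.*

*(b) In the opposite-coherence model, part (a) holds with $\kappa=\zeta$, and*
$$2\varepsilon(\zeta)\le\liminf_{T\to\infty}R_T\le\limsup_{T\to\infty}R_T\le2\varepsilon(\zeta)+2\sum_{m\ge2}m(\cosh\zeta)^{-m}. \tag{10}$$

**Proof:** See the Appendix.

By (9), a positive error floor persists at every fixed distance from the transition. In the opposite-coherence model, (9) with $i=0$ is within a factor $4/\pi$ of the exact limit.

The sum in (10) is $O(\varepsilon(\zeta)^2)$ for large $\zeta$. In the white case, the smallest long-record value of $R_T$ over all coherences, scales and filters of length $2N$ is therefore
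$$2\varepsilon_N+O(\varepsilon_N^2)\sim\frac4\pi\,2^{-N/2}(4\pi N)^{-1/8}.$$

## 4 Numerical Examples

The values below are evaluations of the formulae in Section 3 for the white case.

### 4.1 Example with the Haar Wavelet

For $N=j=1$ we have $w_1=\sin^2(\omega/2)$. Identity (12) in the Appendix gives
$$e^{\zeta}=\frac{1+\sqrt{1+\rho}}{1+\sqrt{1-\rho}} .$$
The table compares the resulting error with the error $\arccos(\rho)/\pi$ for independent observations with correlation $\pm\rho$.

| $\rho$ | 0.6 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|
| Haar LSW process | 0.398 | 0.322 | 0.273 | 0.250 |
| Independent observations | 0.295 | 0.144 | 0.045 | 0 |

### 4.2 Example with Longer Filters

By Jensen's formula, $M(H_N)$ is the first coefficient of the extremal phase filter, which is tabulated in [3]. Inequality (7) then brackets the floor closely.

| Filter length $2N$ | 4 | 6 | 8 | 12 | 20 |
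|---|---|---|---|---|---|
| $M(H_N)$ | 0.48296 | 0.33267 | 0.23038 | 0.11154 | 0.02667 |
| $\varepsilon_N$ at least | 0.173 | 0.120 | 0.084 | 0.040 | 0.0098 |
| $\varepsilon_N$ at most | 0.179 | 0.125 | 0.087 | 0.043 | 0.0101 |

Coarser scales are much harder. For $j=5$ and any filter of length four, (6) gives $\zeta<0.08$. Even with perfect coherence the transition error exceeds $0.47$, and $\liminf_T R_T>6$.

## 5 Discussion and Future Work

We have found the exact limit of classification at a transition between Gaussian classes of opposite coherence. For white channels we have also found the best that any generating filter of a given length permits. Both answers depend only on $|H|$, so the extremal phase and least asymmetric families have the same limits.

Several questions remain. Our optimisation concerns the wavelet which generates the signal. The lower bounds hold for every analysing wavelet, but we have not measured the further loss caused by a mismatched one, a topic studied for spectral estimation in [7]. Our upper bounds use the likelihood with known spectra, and we do not claim that the smoothed coherence classifier attains them. Finally, for a prescribed scale $j\ge2$ or a prescribed $\rho<1$, the bound (6) need not be sharp and the best filter is unknown.

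## Appendix

We use the Kolmogorov–Szegő theorem in the following form [18]. Suppose a stationary vector process has spectral density $\mathbf f$, with $\log\det\mathbf f$ integrable. Then its one-step prediction error covariance has determinant $\exp\langle\log\det\mathbf f\rangle$. Consequently the covariance matrix $\boldsymbol\Sigma_n$ of $n$ consecutive observations satisfies $n^{-1}\log\det\boldsymbol\Sigma_n\to\langle\log\det\mathbf f\rangle$.

### Proof of Proposition 1

**Reduction to two variables.** Put $U_t^\pm=(X_t^{(1)}\pm X_t^{(2)})/\sqrt2$. This rotation diagonalises every $\mathbf S_l^{(c)}$, so $U^+$ and $U^-$ are independent. With $\gamma^2=2\rho s_j$, their laws under $\Pr_\tau$ are those of
$$U_t^+=W_t^++\gamma\sum_{i\le\tau}\psi_{j,t-i}\,\xi_i^+,\qquad U_t^-=W_t^-+\gamma\sum_{i>\tau}\psi_{j,t-i}\,\xi_i^- .$$
Here $W^\pm$ are stationary Gaussian processes with density $f(1-r)$, the $\xi^\pm$ are standard Gaussian white noises, and all four processes are independent.

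Let $\Gamma_\tau^\pm$ be the covariance matrix of $U_1^\pm,\dots,U_T^\pm$. It is positive definite because $f(1-r)>0$ almost everywhere. With $a=(\gamma\psi_{j,t-k})_{t=1}^T$ we have
$$\Gamma_k^+=\Gamma_{k-1}^++aa^\top,\qquad\Gamma_{k-1}^-=\Gamma_k^-+aa^\top .$$
Define
$$\lambda^+=\frac{\det\Gamma_k^+}{\det\Gamma_{k-1}^+}=1+a^\top(\Gamma^+_{k-1})^{-1}a,\qquad\lambda^-=\frac{\det\Gamma_{k-1}^-}{\det\Gamma_k^-}.$$
After whitening and rotating each channel, the two hypotheses differ in only one coordinate per channel. Testing $\Pr_k$ against $\Pr_{k-1}$ is thus equivalent to testing
$$N(0,\lambda^+)\otimes N(0,1)\quad\text{against}\quad N(0,1)\otimes N(0,\lambda^-). \tag{11}$$

**Limit of $\lambda^\pm$.** This step is the decision-feedback calculation of [2, 15]. Under $\Pr_k$, the Sherman–Morrison formula gives
$$\operatorname{var}(\xi_k^+\mid U_1^+,\dots,U_T^+)=1-a^\top(\Gamma_k^+)^{-1}a=1/\lambda^+ .$$
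By shift invariance we may hold $k$ fixed and let the observation window increase to $\mathbb Z$. The conditional variance then decreases to $\operatorname{var}(\xi_k^+\mid U^+)$.

Let $Y_t=W_t^++\gamma\sum_{i\in\mathbb Z}\psi_{j,t-i}\xi_i^+$, which is stationary with density $f(1+r)$. The residual $\nu_i=\xi_i^+-E(\xi_i^+\mid Y)$ is stationary and independent of $Y$. Its spectral density is
$$1-\frac{\gamma^2|\widehat\psi_j|^2}{f(1+r)}=\frac{1-r}{1+r}.$$
The variables $\{\xi_i^+\}_{i>k}$ are independent of $(\xi_k^+,U^+)$, and each $Y_t-U_t^+$ is a finite linear combination of them. Therefore
$$\operatorname{var}(\xi_k^+\mid U^+)=\operatorname{var}(\xi_k^+\mid Y,\{\xi_i^+\}_{i>k})=\operatorname{var}(\nu_k\mid\{\nu_i\}_{i>k})=e^{-2\zeta}.$$
The last equality is the Kolmogorov–Szegő theorem in reversed time. Hence $\lambda^+\to e^{2\zeta}$. The same argument with $i<k$ gives $\lambda^-\to e^{2\zeta}$.

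**The error.** When $\lambda^+=\lambda^-=e^{2\zeta}$, the likelihood ratio test in (11) asks which coordinate is larger in modulus. For independent standard normal $Z_1,Z_2$, each of its error probabilities is
$$\Pr(e^\zeta|Z_1|<|Z_2|)=\frac2\pi\arctan e^{-\zeta}.$$
By continuity, both error probabilities of the finite-sample likelihood ratio test tend to $\varepsilon(\zeta)$ as $\min(k,T-k)\to\infty$. The Bayes error cannot increase when the window is enlarged, so it is at least $\varepsilon(\zeta)$ for every finite window. □

### Proof of Proposition 2

For a function $F$ on $[-1,1]$, let $\langle F\rangle$ and $M(F)$ refer to $F(\cos\omega)$. For complex $\alpha,\beta$, not both zero,
$$M\{\alpha(1-x^2)+\beta x^2\}=\tfrac14\max_\pm\left|\sqrt\alpha\pm\sqrt\beta\right|^2\ge\tfrac14(|\alpha|+|\beta|). \tag{12}$$
The equality is Jensen's formula for the two factors $\sqrt\beta\cos\omega\pm i\sqrt\alpha\sin\omega$. The inequality follows from the parallelogram law. In particular $M(x)=1/2$ and $M(y-x^2)=1/4$ for every $y\in[0,1]$.

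By (1), $|H(\omega)|^2=1+q(\cos\omega)$, where $q$ lies in the compact convex set
$$\mathcal Q_N=\{q\text{ real and odd}:\ \deg q\le2N-1,\ \ |q|\le1\text{ on }[-1,1],\ \ q(1)=1\}.$$
For $\theta\in\{0,1/8\}$ define
$$\Phi_\theta(q)=\left\langle\log\left(\theta+\frac1{1-q^2}\right)\right\rangle .$$
Since $q$ is odd and $w_1=(1-q)/2$,
$$\Phi_0(q)=-4\log M(H),\qquad\log8+\Phi_{1/8}(q)=\left\langle\log\frac{9-q^2}{1-q^2}\right\rangle=4\langle\tanh^{-1}w_1\rangle. \tag{13}$$
We must therefore show that $q_N$ is the unique maximiser of $\Phi_\theta$ on $\mathcal Q_N$.

The functional $\Phi_\theta$ is finite. It is convex because $-\log(1-t^2)$ is convex and $u\mapsto\log(\theta+e^u)$ is convex and increasing. Every element of $\mathcal Q_N$ is a finite convex combination of extreme points. It is thus enough to prove that $\Phi_\theta(q)<\Phi_\theta(q_N)$ for each extreme point $q\ne q_N$.

As $\mathcal Q_1=\{q_1\}$, let $N\ge2$. Suppose for a contradiction that $q\ne q_N$ is extreme and
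$$\Phi_\theta(q)\ge\Phi_\theta(q_N). \tag{14}$$

**Step 1: Zeros of an extreme point.** We claim that $1-q^2$ has at least $N$ zeros in $(0,1]$, counted with multiplicity. Otherwise list all of them as $x_1,\dots,x_m$, with $m<N$, and put $u(x)=x\prod_i(x_i^2-x^2)$. This polynomial is odd, has degree at most $2N-1$ and vanishes at $1$. Also $|u|$ is bounded on $[-1,1]$ by a constant multiple of $1-q^2\le2(1-|q|)$. So $q\pm tu\in\mathcal Q_N$ for small $t>0$, which is impossible for an extreme point.

Let $x_0$ be the smallest positive zero of $1-q^2$, and put $y_0=x_0^2$. If $x_0=1$, then $q'$ is divisible by $(1-x^2)^{N-1}$, which forces $q=q_N$. Hence $x_0<1$, and so $q'(x_0)=0$.

**Step 2: A bound on the derivative.** We first show that, with $d=2N-1$,
$$M(q')\le4d\,M(1-q^2). \tag{15}$$
This can be deduced from Davis's sharp form of Kolmogorov's inequality [4]. We give a direct proof using the classical polar derivative device, for which see [5].

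By the Fejér–Riesz theorem,
$$1+q(\cos\omega)=|A(e^{i\omega})|^2,\qquad1-q(\cos\omega)=|B(e^{i\omega})|^2,$$
where $A$ and $B$ are polynomials of degree at most $d$ with no zeros in the open unit disc. Put $\phi_A(z)=zA'(z)/\{dA(z)\}$. We have $\operatorname{Re}\{z/(z-z_0)\}\le1/2$ whenever $|z|\le|z_0|$ and $z\ne z_0$. Summing over the zeros of $A$ gives $\operatorname{Re}\phi_A\le1/2$, and hence $|\phi_A|\le|1-\phi_A|$, on the closed disc away from those zeros.

The polynomial $(1-\phi_A)A$ has no zeros in the open disc and agrees with $A$ at $0$. Jensen's formula therefore gives $M\{1-\phi_A(e^{i\omega})\}=1$. The same statements hold for $B$. Differentiating $\log|A|-\log|B|$ along the circle, we find
$$\frac{|\sin\omega\;q'(\cos\omega)|}{1-q(\cos\omega)^2}\le d\,|\phi_A-\phi_B|=d\,|\phi_A(1-\phi_B)-\phi_B(1-\phi_A)|\le2d\,|1-\phi_A|\,|1-\phi_B| .$$
Taking Mahler measures and using $M(\sin\omega)=1/2$ proves (15).

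Next, $-\log M(1-q^2)\le\Phi_\theta(q)\le\log(9/8)-\log M(1-q^2)$, and likewise for $q_N$. So (14) implies $M(1-q^2)\le\frac98M(1-q_N^2)$. For $0<x\le1$,
$$1-q_N(x)^2\le2c_N\int_x^1\frac tx(1-t^2)^{N-1}dt=\frac{(1-x^2)\,q_N'(x)}{Nx},$$
whence $M(1-q_N^2)\le M(q_N')/(2N)$. Combining these bounds with (15) gives
$$K:=\frac{M(q')}{M(q_N')}\le\frac{9(2N-1)}{4N}<\frac92. \tag{16}$$

**Step 3: Positivity on $[x_0,1]$.** Let $n=N-2$. The polynomial $q'$ has degree at most $N-1$ in $x^2$ and vanishes at $x^2=y_0$. Also $M(q')=Kc_N4^{1-N}$. Factorising over $\mathbb C$, we can write
$$|q'(x)|=Kc_N\,|y_0-x^2|\prod_{i=1}^n|\alpha_i(1-x^2)+\beta_ix^2|,$$
where each factor in the product has Mahler measure $1/4$ and may be constant. By (12), $|\alpha_i|+|\beta_i|\le1$. Let $b$ be the mean of the $|\alpha_i|$, taking $b=1$ if $n=0$. The arithmetic–geometric mean inequality and the convexity of $t^n$ give, on $[0,1]$,
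$$|q'(x)|\le Kc_N\,|y_0-x^2|\,G(x),\qquad G(x)=b(1-x^2)^n+(1-b)x^{2n}. \tag{17}$$

From (2), $c_N\le\prod_{i=1}^{N-1}\frac{i+2}{i+1}=\frac{N+1}2$. We also have
$$\int_0^1(1-x^2)^{n+1}dx=\frac1{c_N},\qquad\int_0^1(1-x^2)x^{2n}dx=\frac2{(2N-3)(2N-1)}\le\frac2{N+1}\le\frac1{c_N},$$
$$\int_0^1x^2(1-x^2)^ndx=\frac1d\int_0^1(1-x^2)^ndx\le\frac1d,\qquad\int_0^1x^{2n+2}dx=\frac1d .$$
Thus $\int_0^1(1-x^2)G\le1/c_N$ and $\int_0^1x^2G\le1/d$.

On $[0,x_0]$ we have $0\le y_0-x^2\le y_0(1-x^2)$. Integrating (17) gives $1=|q(x_0)|\le Ky_0$. On $[x_0,1]$ we have $0\le x^2-y_0\le(1-y_0)x^2$. Using $c_N/d\le1/2$ and (16),
$$\int_{x_0}^1|q'(x)|\,dx\le K(1-y_0)\frac{c_N}d\le\frac{K-1}2<2 .$$
Since $q(1)=1$ and $|q(x_0)|=1$, this forces $q>0$ on $[x_0,1]$. In particular, all the zeros found in Step 1 are zeros of $1-q$.

**Step 4: An integral representation.** Choose $N$ of these zeros, $x_1,\dots,x_N$, respecting multiplicity and with $x_1=x_2=x_0$. This is possible because $x_0$ is a multiple zero. Put $y_i=x_i^2\in[y_0,1]$ and $D(z)=\prod_{i=1}^N(y_i-z^2)$.

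The rational function $(1-q)/D$ is holomorphic on the closed right half-plane and vanishes at infinity. Because $q$ is odd and real, its real part at the imaginary point $z=\mathrm is$ is $1/\prod_i(y_i+s^2)$. Poisson's formula gives, for $x>0$,
$$1-q(x)=D(x)g(x),\qquad g(x)=\frac1\pi\int_{\mathbb R}\frac{x}{x^2+s^2}\,\frac{ds}{\prod_i(y_i+s^2)}. \tag{18}$$
For $0<x\le x_0$ we have $0\le D(x)\le\prod_iy_i$ and $g(x)\le1/\prod_iy_i$, so $q(x)\ge0$. Together with Step 3, this shows that $0\le q\le1$ on $[0,1]$.

Formula (18) also applies to $q_N$, with every $y_i=1$. We write it as $1-q_N=D_Ng_N$, where $D_N=(1-x^2)^N$ and $0<g_N\le1$.

**Step 5: A pointwise comparison.** Fix $x\in(0,1)$, and put $\Lambda=g(x)/g_N(x)$ and $\delta=1-y_0>0$. Let $E_x$ denote expectation for a variable $S$ with density proportional to $(x^2+s^2)^{-1}(1+s^2)^{-N}$. Then
$$\Lambda=E_x\prod_{i=1}^N\frac{1+S^2}{y_i+S^2}\ge E_x\left(1-\frac\delta{1+S^2}\right)^{-2}\ge\exp\left(2\delta\,E_x\frac1{1+S^2}\right).$$
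Both $(1+s^2)/(x^2+s^2)$ and $1/(1+s^2)$ decrease in $|s|$. Chebyshev's association inequality therefore gives
$$E_x\frac1{1+S^2}\ge E_1\frac1{1+S^2}=\frac{2N+1}{2N+2}\ge\frac56 .$$
Hence $\log\Lambda\ge5\delta/3>0$. We claim that
$$q_N(x)-q(x)<\log\Lambda. \tag{19}$$
This is clear if $\log\Lambda>1$, because $q_N\le1$ and $q\ge0$. So suppose that $\log\Lambda\le1$.

If $D(x)\le D_N(x)$, then
$$q_N-q=Dg-D_Ng_N\le D(g-g_N)=(1-q)(1-\Lambda^{-1})<\log\Lambda .$$

If $D(x)>D_N(x)$, then $|y_i-x^2|>1-x^2$ for some $i$. As $y_i\le1$, this requires $x^2>y_i\ge1-\delta$. Thus $x^2$ and all the $y_i$ lie in $[1-\delta,1]$, and $D(x)\le\delta^N\le\delta^2$. It follows that
$$q_N-q\le1-q=D\Lambda g_N\le e\,\delta^2\le\frac{9e}{25}(\log\Lambda)^2<\log\Lambda,$$
since $9e<25$. This proves (19).

**Step 6: Conclusion.** The integrand of $\Phi_\theta$ is even in $x$. With $d\mu=2\,dx/(\pi\sqrt{1-x^2})$ on $(0,1)$,
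$$\Phi_\theta(q)=\int\{-\log(1-q)+\eta(q)\}\,d\mu,\qquad\eta(t)=\log\frac{1+\theta(1-t^2)}{1+t}.$$
For $0\le t\le1$ we have $0\le-\eta'(t)\le t/4+1/(1+t)\le1$. By (12), $M(D)=M(D_N)=4^{-N}$, so the contributions of $D$ and $D_N$ cancel when we substitute (18). Hence
$$\Phi_\theta(q_N)-\Phi_\theta(q)=\int\{\log\Lambda+\eta(q_N)-\eta(q)\}\,d\mu\ge\int\{\log\Lambda-\max(q_N-q,0)\}\,d\mu>0,$$
by (19) and $\log\Lambda>0$. This contradicts (14). □

### Proof of Proposition 3

**The bounds.** By convexity, $\tanh^{-1}(uv)\le u\tanh^{-1}v$ for $0\le u\le1$ and $0\le v<1$. This gives $\zeta\le\langle w_j\rangle\tanh^{-1}\rho=2^{-j}\tanh^{-1}\rho$. With (3) and Proposition 2 it also gives
$$\zeta\le\rho\,\langle v_{j-1}(\omega)\tanh^{-1}w_1(2^{j-1}\omega)\rangle=\rho\,2^{1-j}\langle\tanh^{-1}w_1\rangle\le\rho\,2^{1-j}\zeta_N .$$
This proves (6). It also shows that $\zeta=\zeta_N$ exactly when $j=1$, $\rho=1$ and $|H|=|H_N|$. The statements about the transition error now follow from Proposition 1.

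By (13),
$$e^{-4\zeta_N}=\frac{M(1-q_N^2)}{M(9-q_N^2)}=\frac{M(H_N)^4}{M(9-q_N^2)}. \tag{20}$$
Since $8\le9-q_N^2\le9$, we obtain (7). For $N=1$, (12) gives $M(1-x^2)=1/4$ and $M(9-x^2)=(3+\sqrt8)^2/4$. So $e^{-\zeta_1}=\sqrt2-1=\tan(\pi/8)$ and $\varepsilon_1=1/4$.

**Asymptotics.** Let $N\ge2$ and $J_N=\pi^{-1}\int_{\mathbb R}(1+s^2)^{-N}ds\sim(\pi N)^{-1/2}$. Let $S$ have density proportional to $(1+s^2)^{-N}$, so that $ES^2=1/(2N-3)$. By (18) and Jensen's inequality,
$$\frac{x^2}{x^2+1/(2N-3)}\le E\frac{x^2}{x^2+S^2}=\frac{x\,g_N(x)}{J_N}\le1 .$$
Dominated convergence gives $\int\log(xg_N/J_N)\,d\mu\to0$. As $M(x)=1/2$, this means $\exp\int\log g_N\,d\mu\sim2J_N$.

On $(0,1)$ we have $0\le q_N\le1$, $q_N\to1$ and $1-q_N^2=(1+q_N)(1-x^2)^Ng_N$. Therefore
$$M(1-q_N^2)\sim2\cdot4^{-N}\cdot2J_N,\qquad M(9-q_N^2)\to8 .$$
Substituting in (20) gives $e^{-\zeta_N}\sim2^{-N/2}(4\pi N)^{-1/8}$, and (8) follows. □

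### Proof of Proposition 4

**A determinant bound.** For $A\succ0$ and $Q\succeq0$, put
$$L(Q\mid A)=\tfrac12\log\frac{\det(A+Q)}{\det A}=\tfrac12\log\det(I+Q^{1/2}A^{-1}Q^{1/2}).$$
The second form shows that $L$ cannot increase when $A$ increases. By the monotonicity of Schur complements, it also cannot increase when we pass to principal submatrices.

Fix a finite observation window $\mathcal I$. Let $\Sigma^{(c)}$, $c=0,1,2$, be the covariance matrix on $\mathcal I$ of the stationary process with density $\mathbf f_c$. Let $Q_i^{(c)}\succeq0$ have $(t,t')$ block $\sum_l(\mathbf S_l^{(c)}-\mathbf S_l^{(0)})\psi_{l,t-i}\psi_{l,t'-i}$. Under a class function $C$, the signal has covariance $\Sigma^{(0)}+\sum_iQ_i^{(C(i))}$. Define
$$\ell_{\mathcal I}(k)=L\Big(Q_k^{(1)}\ \Big|\ \Sigma^{(0)}+\sum_{i<k}Q_i^{(1)}\Big).$$
This quantity is unchanged when $\mathcal I$ and $k$ are shifted together. Take $\mathcal I=\{1,\dots,T\}$ and $\mathcal I_n=\{1,\dots,T+n\}$. Monotonicity in the window, followed by telescoping, gives
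$$n\,\ell_{\mathcal I}(k)\le\sum_{i=1}^n\ell_{\mathcal I_n}(k+i)\le\tfrac12\log\frac{\det\Sigma^{(1)}_{\mathcal I_n}}{\det\Sigma^{(0)}_{\mathcal I_n}} .$$
Dividing by $n$ and applying the Kolmogorov–Szegő theorem yields $\ell_{\mathcal I}(k)\le\kappa$. The same bound holds for class 2, with $i>k$ in place of $i<k$.

**Lower bounds.** Let $p_\tau$ be the density of the observations under $\Pr_\tau$. For $m\ge1$ put
$$A=\Sigma^{(0)}+\sum_{i\le\tau}Q_i^{(1)}+\sum_{i>\tau+m}Q_i^{(2)} .$$
The covariances under $\Pr_{\tau+m}$ and $\Pr_\tau$ are $A+Q^{(1)}$ and $A+Q^{(2)}$, where $Q^{(c)}=\sum_{i=\tau+1}^{\tau+m}Q_i^{(c)}$. Add these terms one at a time, from the left for class 1 and from the right for class 2. The determinant bound and monotonicity in $A$ give $L(Q^{(c)}\mid A)\le m\kappa$.

The $N(0,A+Q)$ density is everywhere at least $e^{-L(Q\mid A)}$ times the $N(0,A)$ density. Hence
$$\int\min(p_\tau,p_{\tau+m})\ge e^{-m\kappa}.$$
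The left side is the smallest possible sum of the two error probabilities of a test. Taking $\tau=k-1-i$ and $m=2i+1$ proves (9).

Let $\mathcal T$ be the set of integers in $[T/4,3T/4]$, and bound the maximum in $R_T$ below by the average over $\mathcal T$. Pair the error at $k$ under $\tau=k+i$ with the error at $k$ under $\tau=k-1-i$. These pairs are disjoint, and for each $i\ge0$ there are $\max(|\mathcal T|-2i-1,0)$ of them. By (9) and Fatou's lemma,
$$\liminf_{T\to\infty}R_T\ge\sum_{i\ge0}e^{-(2i+1)\kappa}=\frac1{2\sinh\kappa}.$$
This proves (a).

In the opposite-coherence model, take $\mathbf S_j^{(0)}=(1-\rho)s_j\mathbf I$ and $\mathbf S_l^{(0)}=s_l\mathbf I$ for $l\ne j$. Then $\det\mathbf f_c/\det\mathbf f_0=(1+r)/(1-r)$, so $\kappa=\zeta$. Keeping only the pairs with $i=0$ and applying Proposition 1 gives the lower bound in (10).

**Upper bound.** Let $\widehat\tau$ maximise $p_\tau$ over $\mathcal T$, and classify by $C_{\widehat\tau}$. The number of errors is $|\widehat\tau-\tau|$, so its expectation is at most
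$$\sum_{\tau'\in\mathcal T}|\tau'-\tau|\,\Pr\nolimits_\tau(p_{\tau'}\ge p_\tau).$$
By the proof of Proposition 1, the terms with $|\tau'-\tau|=1$ contribute at most $2\varepsilon(\zeta)+o(1)$, uniformly in $\tau\in\mathcal T$.

For $|\tau'-\tau|=m\ge2$ we use $\Pr_\tau(p_{\tau'}\ge p_\tau)\le\int\sqrt{p_\tau p_{\tau'}}$. In each of the channels $U^\pm$, the two covariance matrices differ by a positive semidefinite matrix of rank at most $m$. Apart from eigenvalues equal to one, the eigenvalues of the larger relative to the smaller can be written as $e^{2z_1},\dots,e^{2z_m}$ with $z_i\ge0$. That channel contributes the factor $\prod_i(\cosh z_i)^{-1/2}$ to $\int\sqrt{p_\tau p_{\tau'}}$.

Let $\zeta^{(T)}$ be the minimum of $\frac12\log\lambda^\pm$ over both signs and all $k\in\mathcal T$. By the proof of Proposition 1, $\zeta^{(T)}\to\zeta>0$. Telescoping the determinants gives $\sum_iz_i\ge m\zeta^{(T)}$. Since $\log\cosh$ is convex and increasing on $[0,\infty)$, each channel contributes at most $(\cosh\zeta^{(T)})^{-m/2}$. Therefore
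$$R_T\le2\varepsilon(\zeta)+o(1)+2\sum_{m\ge2}m(\cosh\zeta^{(T)})^{-m}.$$
Letting $T\to\infty$ completes the proof of (10). □
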